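# ANALYSIS OF A BOUNDARY-CONTROLLED THREE-DIMENSIONAL REACTION-DIFFUSION SYSTEM BY A SINGLE CONTRACTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reaction-diffusion system for $A+B\to C$ in three space dimensions, with square integrable initial data and a Neumann control acting on $B$. A theorem of Griesse and Volkwein asserts existence, uniqueness and an estimate for its weak solutions. As stated, the existence assertion is false, because negative initial values can cause blow-up. We prove uniqueness and the estimate for all data. We prove existence for every control and every initial value of $B$, provided the initial value of $A$ is nonnegative. For the remaining data, a solution exists unless the negative part of the concentration of $A$ blows up. All of this follows from one linear energy estimate and one contraction on the whole time interval.

*2020 Mathematics Subject Classification.* 35K57, 35A01, 35A02, 49J20.

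*Key words and phrases.* Reaction-diffusion equations, boundary control, weak solutions, contraction principle, blow-up.

## 1. Introduction

Two substances $A$ and $B$ diffuse in a container and are consumed by the irreversible reaction $A+B\to C$. Under mass action kinetics, their concentrations $c_1,c_2$ solve two heat equations coupled through the product $c_1c_2$; see (2.6) below. A control $u$ regulates the flux of $B$ through part of the wall. Griesse and Volkwein [GV03] studied the optimal control of this process. Their analysis rests on [GV03, Theorem 2.3], according to which all initial values in $L^2(\Omega)$ and all controls in $L^2(0,T)$ yield a unique weak solution, together with an estimate.

That statement cannot be proved in full, because it is false. If $u=0$ and both rate constants equal one, then $c_1=c_2=1/(t-\tau)$ solves the system and blows up at the arbitrarily chosen time $\tau>0$. We prove uniqueness and the estimate with no additional hypothesis. For existence we add only the assumption $c_1(0)\ge0$, which holds for any actual concentration. The control and $c_2(0)$ may change sign. Without this assumption, we show that existence can fail only through blow-up of the negative part of $c_1$.

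The proof in [GV03] combines the Leray-Schauder theorem, Aubin's compactness lemma, a nonlinear differential inequality, continuation in time and a separate uniqueness argument. For bounded nonnegative data, global existence for such systems is classical. It is obtained from upper and lower solutions [Pao92], or from a local theory and $L^\infty$-bounds [Pie10]. Boundary control of a catalysis model with the same nonlinearity is treated in [BJT10].

The argument closest to ours is that of Casas, Chrysafinos and Mateos [CCM26, Theorem 2.3], for systems of Brusselator type with continuous initial data of either sign. They freeze a truncated coefficient, estimate one component by its energy, and estimate the other through a linear combination in which the reaction cancels. Such combinations are a standard tool for systems with control of mass; see [Pie10, FMTY21]. They then apply Schauder's theorem, remove the truncation by $L^\infty$-estimates, and prove uniqueness separately.

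We use the same cancellation, but apply the resulting linear estimate a second time, to the difference of two iterates. This gives a contraction in the exponentially weighted norm of Bielecki [Bie56]. For $c_1(0)\geq 0$ the truncation is the positive part, and the usual test with the negative part removes it at once, since $c_1^+c_1^-=0$. Letting the truncation allow a negative part of prescribed $L^2$-norm makes uniqueness and the blow-up alternative consequences of the same contraction. Existence for $c_1(0)\ge0$ thus requires no compactness, no $L^\infty$-estimate and no continuation in time.

Section 2 collects the linear tools and states the results. Section 3 contains concluding remarks, and the proofs are in Appendix A.

## 2. The problem formulation

In this section we fix the notation, define weak solutions, and state the corrected theorem and the counterexample.

### 2.1. Preliminaries

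Let $\Omega\subset\mathbb R^3$ be a bounded open set with Lipschitz boundary $\Gamma$, let $\Gamma_c\subset\Gamma$ be measurable, and let $T>0$. We write $H=L^2(\Omega)$ and $V=H^1(\Omega)$, and $\langle\cdot,\cdot\rangle$ for the pairing of $V'$ with $V$. The Hilbert space

$$W(0,T)=\{y\in L^2(0,T;V): y_t\in L^2(0,T;V')\}$$

embeds continuously into $C([0,T];H)$, and its elements satisfy $\frac{\mathrm d}{\mathrm dt}\|y\|_H^2=2\langle y_t,y\rangle$; see [DL92, Chapter XVIII]. For $t\in(0,T]$ we use the energy norm

$$\|y\|_{E_t}=\|y\|_{C([0,t];H)}+\|y\|_{L^2(0,t;V)}.$$

The Neumann Laplacian $\Delta:V\to V'$ is defined by $\langle\Delta\varphi,\psi\rangle=-\int_\Omega\nabla\varphi\cdot\nabla\psi\,\mathrm dx$ and has norm at most one. We set $v^\pm=\max\{\pm v,0\}$. Three standard facts will be needed.

**Product inequality.** Let $C_S$ be the constant of the Sobolev embedding $V\subset L^6(\Omega)$, and put $C_\Omega=C_S^{3/2}$. Hölder's inequality gives $\|\varphi\|_{L^3}^2\le\|\varphi\|_H\|\varphi\|_{L^6}$. Hence, for $a\in H$ and $\varphi,\psi\in V$,

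$$\int_\Omega|a\varphi\psi|\,\mathrm dx\le\|a\|_H\|\varphi\|_{L^3}\|\psi\|_{L^6}\le C_\Omega\|a\|_H\|\varphi\|_H^{1/2}\|\varphi\|_V^{1/2}\|\psi\|_V. \tag{2.1}$$

Thus $\|a\varphi\|_{V'}^2\le C_\Omega^2\|a\|_H^2\|\varphi\|_H\|\varphi\|_V$. The Cauchy-Schwarz inequality in time yields, for $a\in C([0,T];H)$ and $y\in W(0,T)$,

$$\|ay\|_{L^2(0,t;V')}\le C_\Omega\|a\|_{L^4(0,t;H)}\|y\|_{E_t}. \tag{2.2}$$

**Lions' theorem** (see [DL92, pp. 512–513]). Let $b(t;\cdot,\cdot)$ be bilinear forms on $V$, measurable in $t$ and uniformly bounded. Suppose there are $\kappa>0$ and $\lambda\ge0$ with

$$b(t;\varphi,\varphi)\ge\kappa\|\varphi\|_V^2-\lambda\|\varphi\|_H^2\quad\text{for all }\varphi\in V,\ t\in[0,T].$$

Then for $y_0\in H$ and $g\in L^2(0,T;V')$ there is exactly one $y\in W(0,T)$ with $y(0)=y_0$ and $y_t+b(t;y,\cdot)=g$.

Testing with $y$ gives $\frac{\mathrm d}{\mathrm dt}\|y\|_H^2+\kappa\|y\|_V^2\le2\lambda\|y\|_H^2+\kappa^{-1}\|g\|_{V'}^2$. By Gronwall's inequality,

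$$\|y\|_{E_t}\le C\big(\|y_0\|_H+\|g\|_{L^2(0,t;V')}\big)\quad\text{for all }t\in(0,T], \tag{2.3}$$

where $C$ depends only on $\kappa$, $\lambda$ and $T$. In particular, $C$ does not depend on the upper bound for $b$.

**Chain rule for the negative part** (see [Wac16, Proposition 2.1 and Lemma 3.3]). If $y\in W(0,T)$, then $y^-\in L^2(0,T;V)$, and for all $t\in[0,T]$,

$$\nabla y^-=-\mathbf 1_{\{y<0\}}\nabla y, \tag{2.4}$$

$$-\int_0^t\langle y_t,y^-\rangle\,\mathrm ds=\tfrac12\|y^-(t)\|_H^2-\tfrac12\|y^-(0)\|_H^2. \tag{2.5}$$

### 2.2. The state equations

Fix positive constants $d_1,d_2,k_1,k_2$ and a nonnegative shape function $\alpha\in L^\infty(0,T;L^2(\Gamma_c))$, extended by zero to $\Gamma$. Given $c_{10},c_{20}\in H$ and $u\in L^2(0,T)$, the state equations are

$$\begin{aligned}
(c_i)_t&=d_i\Delta c_i-k_ic_1c_2&&\text{in }(0,T)\times\Omega,\quad i=1,2,\\
d_1\frac{\partial c_1}{\partial n}&=0,\qquad d_2\frac{\partial c_2}{\partial n}=u\alpha&&\text{on }(0,T)\times\Gamma,\\
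c_i(0)&=c_{i0}&&\text{in }\Omega,\quad i=1,2.
\end{aligned}\tag{2.6}$$

We encode the boundary conditions by

$$f_1=0,\qquad\langle f_2(t),\varphi\rangle=u(t)\int_{\Gamma_c}\alpha(t)\varphi\,\mathrm d\sigma\quad\text{for }\varphi\in V.$$

By the trace theorem, $\|f_2\|_{L^2(0,T;V')}\le C\|u\|_{L^2(0,T)}$, where $C$ depends on $\Omega$ and the norm of $\alpha$. The following is [GV03, Definition 2.2] in operator form.

**Definition 2.1.** *A pair $(c_1,c_2)\in W(0,T)^2$ is a* weak solution *on $[0,T]$ if*

$$(c_i)_t-d_i\Delta c_i+k_ic_1c_2=f_i\ \text{ in }L^2(0,T;V'),\qquad c_i(0)=c_{i0},\qquad i=1,2. \tag{2.7}$$

Our main result is proved in Appendix A.1.

**Theorem 2.2.** *Let $c_{10},c_{20}\in L^2(\Omega)$ and $u\in L^2(0,T)$, and put $m=\|c_{10}\|_H+\|c_{20}\|_H+\|u\|_{L^2(0,T)}$.*

a) *There is at most one weak solution on $[0,T]$.*

b) *If $c_{10}\ge0$ a.e., then a weak solution on $[0,T]$ exists, and $c_1\ge0$.*

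c) *If a weak solution satisfies $\|c_1^-(t)\|_H\le R$ on $[0,T]$, then*

$$\|c_1\|_{E_T}+\|c_2\|_{E_T}\le Cm, \tag{2.8}$$

$$\|c_1\|_{W(0,T)}+\|c_2\|_{W(0,T)}\le C\big(1+\|c_1\|_{C([0,T];H)}\big)m. \tag{2.9}$$

*Here $C$ depends only on $R$, $\Omega$, $T$, $d_i$, $k_i$ and $\|\alpha\|_{L^\infty(0,T;L^2(\Gamma_c))}$.*

d) *If there is no weak solution on $[0,T]$, then there are $T^*\in(0,T]$ and a pair $(c_1,c_2)$ which is a weak solution on $[0,\tau]$ for every $\tau\in(0,T^*)$ and satisfies*

$$\sup_{t<T^*}\|c_1^-(t)\|_H=\infty.$$

**Remark 2.3.**

1) The estimate in [GV03, Theorem 2.3] bounds the left-hand side of (2.9) by $C(1+m)$, where $C$ may depend on $\|c_i\|_{C([0,T];H)}$ and $\|c_i\|_{L^2(0,T;V)}$. It follows for every weak solution from (2.9) with $R=\|c_1\|_{C([0,T];H)}$.

2) If $c_{10}\ge0$, we may take $R=0$. Then (2.8) and (2.9) give
$$\|c_1\|_{W(0,T)}+\|c_2\|_{W(0,T)}\le Cm(1+m),$$
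with $C$ independent of the solution, the initial values and the control.

3) The concentration $c_3$ of the reaction product solves a Neumann heat equation whose source is a multiple of $c_1c_2$. By (2.2) and Lions' theorem, each weak solution $(c_1,c_2)$ and each initial value in $H$ determine a unique $c_3\in W(0,T)$. ♢

The lower bound zero in part b) cannot be replaced by any negative number. The following result is proved in Appendix A.2.

**Proposition 2.4.** *Let $u=0$ and $c_{10}\equiv-\varepsilon$ with $\varepsilon>0$. Then there is a constant function $c_{20}$ for which no weak solution on $[0,T]$ exists.*

**Remark 2.5.** The gap in the existence proof of [GV03] lies in the continuation step. In [GV03, (A.21)], a differential inequality is restarted at a time $T_1$ for functions $c_i-z_i$ that vanish on $[0,T_1]$. But these functions equal $c_i$ for $t>T_1$, so the inequality has to be restarted from $c_i(T_1)$ and not from zero. The length of the next step therefore depends on the size of the solution. ♢

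## 3. Conclusion

We have reduced the analysis of the state equations to one linear estimate and Banach's fixed-point theorem. Uniqueness and the estimate of [GV03, Theorem 2.3] hold for all data. Existence fails in general, but it holds for every control if $c_{10}\ge0$. Under this assumption the control-to-state map is defined on all of $L^2(0,T)$ and is bounded on bounded sets. These are the properties used in [GV03] to bound minimizing sequences and to define the reduced cost functional. The assumption is satisfied in both numerical examples of that paper.

## Appendix A. Proofs for Section 2

### A.1. Proof of Theorem 2.2

We first solve a linear system and then a truncated version of (2.7). The four assertions are read off afterwards.

For $R\ge0$ let

$$K_R=\{v\in H:\|v^-\|_H\le R\}.$$

This set is closed and convex, since $\|v^-\|_H$ is the distance from $v$ to the convex cone of nonnegative functions. The metric projection $P_R:H\to K_R$ is therefore Lipschitz continuous with constant one. Note that $P_0v=v^+$.

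#### A.1.1. A linear system

**Lemma A.1.** *Let $a\in C([0,T];H)$ take values in $K_R$. For $y_{i0}\in H$ and $g_i\in L^2(0,T;V')$, the system*

$$(y_i)_t-d_i\Delta y_i+k_i\,a\,y_2=g_i,\qquad y_i(0)=y_{i0},\qquad i=1,2, \tag{A.1}$$

*has exactly one solution in $W(0,T)^2$. For all $t\in(0,T]$,*

$$\|y_1\|_{E_t}+\|y_2\|_{E_t}\le C_R\sum_{i=1}^2\big(\|y_{i0}\|_H+\|g_i\|_{L^2(0,t;V')}\big), \tag{A.2}$$

*where $C_R$ depends only on $R$, $\Omega$, $T$, $d_i$, $k_i$, and not otherwise on $a$.*

*Proof.* The second equation involves only $y_2$. Its form

$$b(t;\varphi,\psi)=\int_\Omega d_2\nabla\varphi\cdot\nabla\psi+k_2a(t)\varphi\psi\,\mathrm dx$$

is continuous in $t$ and uniformly bounded by (2.1). From $a\ge-a^-$, (2.1) and Young's inequality we get

$$b(t;\varphi,\varphi)\ge d_2\|\nabla\varphi\|_H^2-k_2C_\Omega R\,\|\varphi\|_H^{1/2}\|\varphi\|_V^{3/2}\ge\frac{d_2}2\|\varphi\|_V^2-\lambda\|\varphi\|_H^2,$$

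with $\lambda$ depending only on $R$, $C_\Omega$, $d_2$, $k_2$. Lions' theorem gives a unique $y_2$, and (2.3) bounds it as claimed.

Given $y_2$, the first equation is equivalent to the following heat equation for $z=k_2y_1-k_1y_2$, from which $a$ has cancelled:

$$z_t-d_1\Delta z=k_1(d_1-d_2)\Delta y_2+k_2g_1-k_1g_2,\qquad z(0)=k_2y_{10}-k_1y_{20}.$$

Since $\|\Delta y_2\|_{L^2(0,t;V')}\le\|y_2\|_{E_t}$, Lions' theorem and (2.3) give a unique $z$ and the claimed bound for it. The same then holds for $y_1=(z+k_1y_2)/k_2$. □

#### A.1.2. The truncated system

**Proposition A.2.** *For all $R\ge0$, $c_{i0}\in H$ and $f_i\in L^2(0,T;V')$, the system*

$$(c_i)_t-d_i\Delta c_i+k_i\,(P_Rc_1)\,c_2=f_i,\qquad c_i(0)=c_{i0},\qquad i=1,2, \tag{A.3}$$

*has exactly one solution $(c_1^R,c_2^R)\in W(0,T)^2$.*

*Proof.* For $v\in C([0,T];H)$, let $(y_1,y_2)$ solve (A.1) with $a=P_Rv$, $g_i=f_i$ and $y_{i0}=c_{i0}$. Set $\mathcal Tv=y_1$. The solutions of (A.3) correspond one-to-one to the fixed points of $\mathcal T$ in $C([0,T];H)$. By (A.2), we have $\|y_2\|_{E_T}\le M$ with $M$ independent of $v$.

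Let $\tilde v$ give rise to $\tilde a,\tilde y_1,\tilde y_2$ in the same way. The differences $y_i-\tilde y_i$ again solve (A.1), with coefficient $a$, zero initial values and

$$g_i=k_i(\tilde a-a)\tilde y_2.$$

Put $L=C_R(k_1+k_2)C_\Omega M$. By (A.2), (2.2) and the Lipschitz continuity of $P_R$,

$$\|(\mathcal Tv-\mathcal T\tilde v)(t)\|_H\le L\,\|v-\tilde v\|_{L^4(0,t;H)}\quad\text{for all }t\in[0,T].$$

Choose $\omega>L^4/4$ and equip $C([0,T];H)$ with the equivalent norm $\|v\|_\omega=\max_te^{-\omega t}\|v(t)\|_H$. Since $\|v\|_{L^4(0,t;H)}\le(4\omega)^{-1/4}e^{\omega t}\|v\|_\omega$, we obtain

$$\|\mathcal Tv-\mathcal T\tilde v\|_\omega\le L(4\omega)^{-1/4}\|v-\tilde v\|_\omega.$$

Hence $\mathcal T$ is a contraction and has exactly one fixed point. □

#### A.1.3. Proof of uniqueness

Let $(c_1,c_2)$ and $(\tilde c_1,\tilde c_2)$ be weak solutions. Both $c_1$ and $\tilde c_1$ are bounded in $H$, so they take values in $K_R$ for some $R$. Then both pairs solve (A.3), and they coincide by Proposition A.2. This proves a).

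#### A.1.4. Proof of existence

Let $c_{10}\ge0$, and let $(c_1,c_2)$ solve (A.3) with $R=0$. Test the first equation with $-c_1^-$. The reaction term vanishes because $c_1^+c_1^-=0$. By (2.4) and (2.5),

$$\frac12\|c_1^-(t)\|_H^2+d_1\int_0^t\|\nabla c_1^-\|_H^2\,\mathrm ds=\frac12\|c_{10}^-\|_H^2=0.$$

Thus $c_1\ge0$ and $P_0c_1=c_1$, so (A.3) reduces to (2.7). This proves b).

#### A.1.5. Proof of the estimates

A weak solution as in c) solves (A.1) with $a=c_1$ and $g_i=f_i$. Hence (2.8) follows from (A.2). By (2.7) and (2.2),

$$\|(c_i)_t\|_{L^2(0,T;V')}\le d_i\|c_i\|_{E_T}+k_iC_\Omega T^{1/4}\|c_1\|_{C([0,T];H)}\|c_2\|_{E_T}+\|f_i\|_{L^2(0,T;V')}.$$

Together with (2.8), this gives (2.9) and proves c).

#### A.1.6. Proof of the blow-up alternative

Suppose there is no weak solution on $[0,T]$, and let $R>\|c_{10}^-\|_H$. Then $c_1^R$ must leave $K_R$, since otherwise $(c_1^R,c_2^R)$ would solve (2.7). So there is a first time $T_R\in(0,T)$ at which the continuous function $t\mapsto\|(c_1^R)^-(t)\|_H$ equals $R$. On $[0,T_R]$, the pair $(c_1^R,c_2^R)$ is a weak solution.

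By a), applied on shorter intervals, any two of these weak solutions agree where both are defined. In particular, $T_R$ is strictly increasing in $R$. The solutions therefore fit together to a pair $(c_1,c_2)$ on $[0,T^*)$, where $T^*=\sup_RT_R$. Since $\|c_1^-(T_R)\|_H=R$ for all large $R$, part d) follows. □

### A.2. Proof of Proposition 2.4

For $\delta>0$, the solution of $v'=v(k_2v+\delta)$, $v(0)=\varepsilon$, tends to infinity at the time

$$\tau_\delta=\int_\varepsilon^\infty\frac{\mathrm ds}{s(k_2s+\delta)}=\frac1\delta\ln\Big(1+\frac{\delta}{k_2\varepsilon}\Big).$$

Choose $\delta$ so large that $\tau_\delta<T$. The spatially constant functions

$$c_1=-v,\qquad c_2=-\frac{k_2v+\delta}{k_1}$$

satisfy $(c_i)_t=-k_ic_1c_2$ for $i=1,2$. On every interval $[0,\tau]$ with $\tau<\tau_\delta$, they thus form a weak solution for $u=0$, $c_{10}\equiv-\varepsilon$ and $c_{20}\equiv-(k_2\varepsilon+\delta)/k_1$.

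By Theorem 2.2 a), a weak solution on $[0,T]$ with these data would coincide with this pair on $[0,\tau_\delta)$. It would then be unbounded in $H$, which contradicts $W(0,T)\subset C([0,T];H)$. □
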